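\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title{\bf Exactly fair Bradley-Terry ranking on expander designs without the strong connection condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Call a ranking rule fair if, whatever the merits are, the weaker of two objects never has a better than even chance of being placed higher. In the Bradley-Terry model, ranking by wins is fair for a round robin, but penalized likelihood rankings can be far from fair on nonbalanced designs. We show that on expander designs exact fairness has no asymptotic cost when merit ratios are bounded. Suppose that the largest number of comparisons of an object is $d$, that each pair is compared a bounded number of times, and that the spectral gap of the design is at least a fixed fraction of $d$. We construct a randomized total ranking that is exactly fair for all merits. For bounded merit ratios and $d\to\infty$, it attains for every pair the largest probability of a correct order that a fair rule can have. No relation between $d$ and the number of objects is needed, so the strong connection condition may fail with probability tending to one. The bound on the merit ratios cannot be removed. The rule uses counts of outcomes with given scores, and we do not claim a fast algorithm for it.
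\end{abstract}

\section{Introduction}
When objects meet different opponents, a basic demand on a ranking is that the schedule should favor nobody. This paper asks whether that demand can be met exactly, and how much accuracy it costs.

Consider $t$ objects with merits $u_i=e^{\beta_i}$. A design prescribes $n_{ij}$ games between $i$ and $j$. In the Bradley-Terry model the games are independent, and $i$ beats $j$ with probability $p_{ij}=u_i/(u_i+u_j)$. A \emph{ranking rule} turns the results into a strict total order $\succ$, possibly at random. We call it \emph{fair} if, for all merit vectors and all $i\ne j$,
\begin{equation}\label{fair}
u_i\ge u_j\quad\Longrightarrow\quad P(i\succ j)\ge 1/2 .
\end{equation}
In particular, two equally strong objects are ordered each way with probability exactly $1/2$, however many games they play and however strong their opponents are.

If all $n_{ij}$ are equal, ranking by wins with random tie-breaking is fair, and it is optimal among permutation invariant rules [B\"uhlmann and Huber (1963)]. For other designs one usually ranks by the maximum likelihood estimate (MLE). By Ford (1957), the MLE exists uniquely just when the following holds.

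\medskip
Condition A. The graph with an arc from the winner to the loser of each game is strongly connected.
\medskip

Penalties that restore existence were proposed by Conner and Grant (2000), Mease (2003) and Yan (2014); see also Glickman (2026). Yan adds $\varepsilon$ wins and $\varepsilon$ losses to every compared pair, with the aim of a ranking that does not depend on $\varepsilon$. Even when this aim is met, the schedule can decide the ranking. Let object 3 play object 1 once and object 2 twice, and let $u_1=u_2=9u_3$. For every $\varepsilon>0$, object 2 is placed above object 1 if it wins both games, or if it wins one and object 1 loses. This has probability $0.81+0.018=0.828$.

For a single pair, \eqref{fair} asks for an unbiased test of level $1/2$, and the best such test is obtained by conditioning on the scores of the other objects [Lehmann and Romano (2005, Section 4.4)]. The difficulty is that $\binom t2$ tests must be carried out by one total order. Asymptotic normality of the MLE gives \eqref{fair} approximately [Simons and Yao (1999); Gao, Shen and Zhang (2023); Han, Luo and Xu (2026)]. These results need Condition A to hold with high probability; the last one, which treats general designs, assumes a spectral gap of larger order than $\log^2t$. Wang, Shah and Ravi (2020) study fairness in the sense of a small bias of the estimated merits. The urn ratings of Bolsinova et al. (2022) have an explicit distribution, but only in the stationary limit. We know of no earlier ranking for general nonbalanced designs that is both exactly fair and asymptotically efficient.

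Section 2 gives a general correction that makes a ranking by ratios of bounded averages exactly fair. Section 3 contains the main result: on expander designs there is a fair rule that is asymptotically optimal for bounded merit ratios, whether or not Condition A holds. Section 4 gives the price of fairness for unbounded merit ratios, and Section 5 is a discussion. The proofs are in the appendices.

\section{Fair correction method}
Suppose that the data come in $G$ rounds, and that round $g$ yields numbers $X_{ig},Y_{ig}\in[0,C_0]$ for each object $i$. Let $\bar X_i,\bar Y_i$ be the averages over the rounds and let $T_i=\bar X_i/\bar Y_i$. Fix $b,\delta>0$ and a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,b]$ and to $1$ on $[2b,\infty)$.

The \emph{plain ranking} gives the objects independent values. With probability $\chi(\bar Y_i)$, object $i$ gets
\[
T_i'=T_i+\delta Z_i/\sqrt{2G},\qquad Z_i\sim N(0,1).
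\]
Otherwise it gets $+\infty$ or $-\infty$ with equal chances. The objects are sorted by decreasing value, and ties are broken at random.

\begin{theorem}\label{correction}
There are a constant $C_1=C_1(C_0,b,\delta,\chi)$ and a ranking rule with the following properties.\\
(a) For every array $(X_{ig},Y_{ig})$, the rule uses the plain ranking with probability at least $1-C_1G^{-1/2}$.\\
(b) Suppose that the rounds are independent and that $EX_{ig}=z_iEY_{ig}$ for all $i$ and $g$. Then $P(i\succ j)\ge1/2$ whenever $z_i\ge z_j$.
\end{theorem}

The rounds may have different distributions, and dependence within a round is arbitrary. The essential point is that $C_1$ does not depend on $t$. Taking $Y_{ig}=1$ gives an exactly fair ranking of the means of bounded random vectors.

\section{Fair ranking in the Bradley-Terry model}
Let $\be_i$ be the $i$th unit vector and let $L=\sum_{i<j}n_{ij}(\be_i-\be_j)(\be_i-\be_j)^\top$. The second smallest eigenvalue $\lambda$ of $L$ is the \emph{gap} of the design. The \emph{degree} of $i$ is $\sum_jn_{ij}$, and $d$ is the largest degree. We fix constants $m,\tau,M>0$.

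\medskip
Condition E. $\max_{i,j}n_{ij}\le m$ and $\lambda\ge\tau d$.
\medskip

This condition holds for expander graphs of any degree. It also holds for the designs in Yan (2014, Theorem 3), in which any two objects have a positive fraction of all objects as common opponents. Write
\[
\Omega_M=\{\beta:\max_{i,j}|\beta_i-\beta_j|\le M\},\qquad
v_i=\sum_jn_{ij}p_{ij}p_{ji},\qquad \sigma_{ij}^2=\frac1{v_i}+\frac1{v_j}.
\]
Every degree is at least $\lambda/2$, so $v_i$ is of order $d$ on $\Omega_M$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{main}
For every $\alpha>0$ there are $d_0$ and $C_2$, depending only on $m,\tau,M,\alpha$, with the following property. Every design that satisfies Condition E and has $d\ge d_0$ admits a ranking rule such that:\\
(a) The rule is fair, that is, \eqref{fair} holds for all $\beta\in R^t$.\\
(b) For all $\beta\in\Omega_M$ and all $i\neq j$ with $\beta_i\ge\beta_j$,
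\begin{gather}
\left|P(i\succ j)-\Phi\left(\frac{\beta_i-\beta_j}{\sigma_{ij}}\right)\right|\le\alpha,\label{efficient}\\
P(j\succ i)\le C_2\exp\{-d(\beta_i-\beta_j)^2/C_2\}+C_2d^{-1/2}.\label{tail}
\end{gather}
(c) For the same $\beta,i,j$, every fair rule has $P(i\succ j)\le\Phi((\beta_i-\beta_j)/\sigma_{ij})+\alpha$.
\end{theorem}

The bound in (c) is proved with all other merits held fixed. It therefore applies even to a rule that knows those merits and has only this one pair to order.

\begin{remark}\rm
The theorem does not restrict $t$. Let $\kappa=1+e^M$. There are at least $t/(d+1)$ objects no two of which meet. On $\Omega_M$ they are undefeated independently, each with probability at least $\kappa^{-d}$. Hence Condition A fails with probability tending to one if $t\to\infty$ and $d\le\log t/(2\log\kappa)$.
\end{remark}

\begin{remark}\rm
Let the $\beta_i$ be drawn independently from a fixed bounded density on $[0,M]$. By \eqref{tail}, the expected fraction of misordered pairs is $O(d^{-1/2})$. By (c), no fair rule has a smaller order.
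\end{remark}

The construction rests on two lemmas, proved in Appendix B. The first divides a design into rounds.

\begin{lemma}\label{split}
Let Condition E hold and let $4000\le D\le\lambda$. The games can be partitioned into $J$ parts, with $\lambda/(2D)<J\le\lambda/D$, whose Laplacians all lie between $L/(2J)$ and $2L/J$ in the semidefinite order. Each part has gap at least $D/2$ and degrees in $[D/4,4D/\tau]$. Every nonempty union of parts satisfies Condition E with $\tau/4$ in place of $\tau$.
\end{lemma}

For a set of games, let $\ba=(a_1,\ldots,a_t)$ be the vector of numbers of wins, or \emph{scores}. Let $N(\ba)$ count the outcomes of these games that have scores $\ba$. With $\bu^{\ba}=\prod_iu_i^{a_i}$, the probability function of the scores is
\begin{equation}\label{family}
P(\ba)=N(\ba)\bu^{\ba}/f(\bu),
\end{equation}
where $f(\bu)$ is the product of $u_i+u_j$ over the games. For an integer $k\ge1$, put
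\[
\bh_i=k\be_i-(\be_1+\cdots+\be_k),\qquad z_i=\bu^{\bh_i}=u_i^k/(u_1\cdots u_k).
\]
The $z_i$ are ordered as the merits are.

\begin{lemma}\label{lan}
As $d\to\infty$,
\[
E\left|\frac{P(\ba-x\bh_i)}{P(\ba)}-\exp\left\{\frac{xk(a_i-Ea_i)}{v_i}-\frac{k^2}{2v_i}\right\}\right|\to0,
\]
uniformly over designs satisfying Condition E, $\beta\in\Omega_M$, objects $i$, integers $1\le k\le\sqrt d$ and $x=\pm1$.
\end{lemma}

We can now define the rule. Its constants $D,k,b,\delta$ are chosen in Appendix B.

\medskip
\textit{Step 1.} Apply Lemma \ref{split}. Reserve $\lceil\sqrt J\rceil$ parts as a pilot sample, and call the other $G$ parts rounds. From the pilot compute
\[
\hat\beta_i=\log\{N(\ba-\be_i+\be_1)/N(\ba)\},\quad\text{truncated to }[-M,M].
\]
Let $v_{ig}$ be $v_i$ computed for the games of round $g$. Let $\hat z_i$ and $\hat v_{ig}$ be the values of $z_i$ and $v_{ig}$ at $\hat\beta$.

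\textit{Step 2.} Let $B(x)=2x/(1+x)$, which is twice the acceptance function of Barker (1965). With $\ba$ and $N$ now referring to round $g$, put
\begin{equation}\label{XY}
X_{ig}=\hat v_{ig}\hat z_i\,B\!\left(\frac{N(\ba-\bh_i)}{\hat z_iN(\ba)}\right),\qquad
Y_{ig}=\hat v_{ig}\,B\!\left(\frac{\hat z_iN(\ba+\bh_i)}{N(\ba)}\right).
\end{equation}

\textit{Step 3.} Apply Theorem \ref{correction} with $C_0=2De^{2kM}/\tau$.
\medskip

Step 2 removes the other merits by comparing neighboring score vectors. This is the idea of conditional logit inference; see Bonhomme and Dano (2023) for its use in networks.

\section{Unbounded merit ratios}
The \emph{preference matrix} of a random order is $R_{ij}=P(i\succ j)-P(j\succ i)$, with $R_{ii}=0$. A ranking rule gives one such matrix for each outcome. It is fair if and only if $ER_{ij}\ge0$ whenever $u_i\ge u_j$. We call $ER_{ij}$ the \emph{advantage} of the rule for that pair. The same terms apply to a rule that orders only one pair.

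\begin{theorem}\label{price}
(a) Suppose that in some outcome no chain of wins leads from $i$ to $j$ or from $j$ to $i$. Given the scores of that outcome, every fair rule places $i$ above $j$ with probability $1/2$.\\
(b) On any design, choose a fair rule for each pair separately. There is a fair ranking rule whose advantage, for every pair and all merits, is $1/(8\sqrt t)$ times that of the chosen rule.\\
(c) Let $t$ be a sufficiently large power of two. There are a design satisfying Condition E with $m=1$ and $\tau=1/2$, and a merit vector, such that each game is won by the stronger object with probability at least $1-t^{-3}$. Yet for every fair ranking rule the probability of a correct order, averaged over the compared pairs, is at most $1/2+26t^{-1/2}$.
\end{theorem}

In (c), preferring the winner of the mutual game is fair and almost always correct for each compared pair. Thus the requirement of a total order reduces the advantage by a factor of exact order $\sqrt t$ in the worst case. Under the assumptions of Theorem \ref{main}, the same requirement costs nothing asymptotically.

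\section{Discussion}
On expander designs with bounded merit ratios, failure of Condition A does not prevent a ranking from being exactly fair and asymptotically optimal. Fairness does constrain the treatment of the exceptional objects. By Theorem \ref{price}(a), two undefeated objects must be ordered by a coin toss, whatever their records are.

Theorem \ref{main} is an existence result. Its constants are large, and we have no fast way to evaluate the counts in \eqref{XY}. The fairness in part (a) does not use Condition E, since any fixed partition into rounds will do. Accuracy on designs with poor expansion remains open, as does efficient fair ranking with unknown tie and home-field parameters.

\section*{Appendix A}
Let $\mathcal P$ be the set of preference matrices of random orders. It is a polytope, and reversing the order shows that $\mathcal P=-\mathcal P$. In this appendix, products and functions of matrices are entrywise. For a complex matrix $Q$, let $\|Q\|$ be the infimum of $\sum_l|c_l|$ over all representations
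\[
Q_{ij}=\sum_lc_l\,x_l(i)y_l(j),\qquad |x_l(i)|\le1,\quad |y_l(j)|\le1 .
\]
This is a norm, and $\|QQ'\|\le\|Q\|\|Q'\|$. If $Q_{ij}$ depends on only one index, then $\|Q\|=\max|Q_{ij}|$.

\begin{lemma}\label{ball}
A real skew-symmetric matrix $Q$ with $\|Q\|\le1/4$ belongs to $\mathcal P$.
\end{lemma}

\begin{proof}
For $x,y\in\{\pm1\}^t$, sort the objects into four classes by $(x_i,y_i)$. List the classes in the cyclic order $(1,1),(-1,1),(-1,-1),(1,-1)$, starting from a uniformly chosen class, and order each class at random. The preference matrix is $(x_iy_j-y_ix_j)/4$. By averaging, this matrix lies in $\mathcal P$ for all $x,y\in[-1,1]^t$.

Let $\|Q\|<1/4$. Taking real parts gives a representation of $Q$ with real vectors, $c_l\ge0$ and $\sum c_l\le1/2$. Since $Q=(Q-Q^\top)/2$, it is a combination of the above matrices with weights $2c_l$. As $0\in\mathcal P$, we get $Q\in\mathcal P$. The boundary case follows because $\mathcal P$ is closed.
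\end{proof}

Let $\varphi_V$ be the $N(0,V)$ density. For $s\in R$ and $\rho\ge0$, define
\[
H(s,\rho)=2\int_0^1\varphi_{V(x)}(xs)\,dx,\qquad V(x)=\delta^2+\rho(1-x^2).
\]
This function is positive and even in $s$. It solves an equation of the type introduced by Stein (1986), from whom we also take the leave-out argument below.

\begin{lemma}\label{stein}
With $H_s=\partial H/\partial s$, we have $sH-\rho H_s=2\Phi(s/\delta)-1$. Moreover, let $s_{ij}=y_i-y_j$ for real $y_i$, and let $(\rho_{ij})$ be a matrix of squared Euclidean distances. Then $H$ and its partial derivatives of order at most two, evaluated at $(s,\rho)$, have norm at most $C_\delta$, and $\|sH_s(s,\rho)\|\le C_\delta(1+\|\rho\|)$. Here $C_\delta$ depends only on $\delta$.
\end{lemma}

\begin{proof}
Differentiation gives
\[
\frac{\partial}{\partial x}\Phi\big(xs/\sqrt{V(x)}\big)=\Big(s-\rho\frac{\partial}{\partial s}\Big)\varphi_{V(x)}(xs).
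\]
Integrating over $x$ proves the equation. By Fourier inversion,
\[
H(s,\rho)=\frac1\pi\int_0^1\!\!\int_{R}e^{\mathrm i\omega xs}\,e^{-\omega^2(1-x^2)\rho/2}\,e^{-\omega^2\delta^2/2}\,d\omega\,dx .
\]
As a matrix, the first factor has norm one. The second equals $Ee^{\mathrm iW_i}e^{-\mathrm iW_j}$ for a suitable centered Gaussian vector $W$, so its norm is at most one. Derivatives in $s$ and $\rho$ only insert polynomials in $\omega$ and $x$, which proves the first bounds. For the last, use $s\partial_se^{\mathrm i\omega xs}=\omega\partial_\omega e^{\mathrm i\omega xs}$ and integrate by parts. This inserts the factor $\omega^2\{\delta^2+(1-x^2)\rho\}-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{correction}]
We may assume $G\ge\max(2,4C_0/b)$. For smaller $G$, use a uniformly random order and enlarge $C_1$. Define
\begin{gather*}
\xi_{ig}=\frac{X_{ig}-T_iY_{ig}}{\bar Y_i},\qquad \Xi^g_{ij}=\xi_{ig}-\xi_{jg},\qquad \rho_{ij}=\frac1G\sum_g(\Xi_{ij}^g)^2,\\
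s_{ij}=\sqrt G\,(T_i-T_j),\qquad F_{ij}=\frac{\chi(\bar Y_i)\chi(\bar Y_j)}{\bar Y_i\bar Y_j}\,H(s_{ij},\rho_{ij}),
\end{gather*}
where $F_{ij}=0$ if $\bar Y_i\le b$ or $\bar Y_j\le b$. A superscript $(gg')$ means that a quantity is recomputed after all entries of rounds $g$ and $g'$ are set to zero. Put
\[
U_{ij}^{gg'}=X_{ig}Y_{jg'}-Y_{ig}X_{jg'},\qquad
R^*=G^{-3/2}\sum_{g\ne g'}U^{gg'}F^{(gg')} .
\]
The matrix $R^*$ is skew-symmetric. Under the assumption in (b), $F^{(gg')}_{ij}$ is nonnegative and independent of $U^{gg'}_{ij}$, and $EU_{ij}^{gg'}=(z_i-z_j)EY_{ig}EY_{jg'}$. Therefore
\begin{equation}\label{sign}
ER_{ij}^*\ge0\quad\text{if } z_i\ge z_j .
\end{equation}

The plain ranking has preference matrix $R^0_{ij}=\chi(\bar Y_i)\chi(\bar Y_j)\{2\Phi(s_{ij}/\delta)-1\}$. We claim that, for every array,
\begin{equation}\label{close}
\|R^*-R^0\|\le\gamma/4,\qquad \gamma=C_1G^{-1/2}.
\end{equation}
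Given this, Lemma \ref{ball} shows that $R^1=(R^*-R^0)/\gamma$ is the preference matrix of a random order. A fixed triangulation of $\mathcal P$ selects such an order measurably. Use it with probability $\gamma/(1+\gamma)$, and otherwise use the plain ranking. The resulting preference matrix is $R^*/(1+\gamma)$, so (a) holds and (b) follows from \eqref{sign}.

It remains to prove \eqref{close}. Objects with $\bar Y_i\le b$ have zero rows and columns in both matrices, and we discard them. The others have $\bar Y_i^{(gg')}\ge b/2$. Below, $O(\cdot)$ for matrices refers to $\|\cdot\|$, and all constants depend only on $C_0,b,\delta,\chi$.

The numbers $T_i$ and $\xi_{ig}$ are bounded, so $U^{gg'}$, $\Xi^g$ and $\rho$ are $O(1)$. Also
\[
T_i^{(gg')}-T_i=-\frac{\bar Y_i(\xi_{ig}+\xi_{ig'})}{G\,\bar Y_i^{(gg')}}=-\frac{\xi_{ig}+\xi_{ig'}}G+O(G^{-2}).
\]
Deleting the two rounds changes $\chi(\bar Y_i)/\bar Y_i$, and each $\xi_{il}$ with $l\ne g,g'$, by $O(G^{-1})$. It follows that
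\[
s^{(gg')}-s=-G^{-1/2}(\Xi^g+\Xi^{g'})+O(G^{-3/2}),\qquad \rho^{(gg')}-\rho=O(G^{-1}).
\]
A convex combination of squared Euclidean distance matrices is again such a matrix. So Lemma \ref{stein} applies along the segment from $(s,\rho)$ to $(s^{(gg')},\rho^{(gg')})$. Taylor's formula with integral remainder gives
\[
F^{(gg')}=\frac{\chi(\bar Y_i)\chi(\bar Y_j)}{\bar Y_i\bar Y_j}\Big\{H-G^{-1/2}(\Xi^g+\Xi^{g'})H_s\Big\}+O(G^{-1}),
\]
where $H$ and $H_s$ are evaluated at $(s,\rho)$.

Insert this in $R^*$. The remainders contribute $O(G^{-1/2})$, and so does the inclusion of the terms with $g=g'$ in the main sum. With $y_{ig}=Y_{ig}/\bar Y_i$,
\[
\frac{U_{ij}^{gg'}}{\bar Y_i\bar Y_j}=(T_i-T_j)y_{ig}y_{jg'}+\xi_{ig}y_{jg'}-y_{ig}\xi_{jg'} .
\]
Over the rounds, $\xi_{ig}$ has average zero and $y_{ig}$ has average one. Hence
\[
G^{-3/2}\sum_{g,g'}\frac{U_{ij}^{gg'}}{\bar Y_i\bar Y_j}=s_{ij},\qquad
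G^{-2}\sum_{g,g'}\frac{U_{ij}^{gg'}}{\bar Y_i\bar Y_j}(\Xi_{ij}^g+\Xi_{ij}^{g'})=\rho_{ij}+G^{-1/2}s_{ij}Q_{ij},
\]
where the matrix $Q_{ij}=G^{-1}\sum_g(y_{ig}+y_{jg})\Xi^g_{ij}$ is $O(1)$. Thus
\[
R^*=\chi(\bar Y_i)\chi(\bar Y_j)\big\{sH-\rho H_s-G^{-1/2}Q\,sH_s\big\}+O(G^{-1/2}).
\]
By Lemma \ref{stein}, the right side is $R^0+O(G^{-1/2})$.
\end{proof}

\section*{Appendix B}
\begin{proof}[Proof of Lemma \ref{split}]
We use Corollary 1.5 of Marcus, Spielman and Srivastava (2015). If $\sum_ex_ex_e^\top=I$ and $|x_e|^2\le\epsilon$, the indices can be divided into two sets, on each of which $\sum x_ex_e^\top$ has operator norm at most $(2^{-1/2}+\epsilon^{1/2})^2$.

Take one vector $L^{-1/2}(\be_i-\be_j)$ for each game, in the space orthogonal to the constants. Then $\epsilon=2/\lambda$, and both halves have Laplacians between $(1-8\lambda^{-1/2})L/2$ and $(1+8\lambda^{-1/2})L/2$. Halve repeatedly until there are $J=2^r$ parts with $D\le\lambda/J<2D$. By induction, the gaps after $l$ halvings are at least $\lambda/2^{l+1}$, because the relative errors sum to at most
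\[
\sum_{l<r}8(2^{l+1}/\lambda)^{1/2}\le28D^{-1/2}<1/2 .
\]
This also gives the bounds on the Laplacians. The other statements follow from their eigenvalues and diagonal entries.
\end{proof}

The next lemma says that the distribution of the scores changes little under a shift that is spread over many objects. Its proof uses the second moment method with random paths of Benjamini, Pemantle and Peres (1998), which Abbe et al. (2018) applied to synchronization.

\begin{lemma}\label{shift}
There are $D_1$ and $C$, depending only on $\tau$ and $M$, with the following property. Let $\ba$ be the scores in the union of $K\ge2k$ parts given by Lemma \ref{split} with $D=D_1$. Let $\mathbf w=\sum_{l=1}^k(\be_{i_l}-\be_{j_l})$, where no object occurs more than $q$ times among the $2k$ indices. For $\beta\in\Omega_M$, the squared total variation distance between the laws of $\ba$ and $\ba+\mathbf w$ is at most
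\[
\exp\Big\{\frac{Ck^2}{K}\Big(\frac qk+\frac{\log^2t}t\Big)^{1/2}\Big\}-1 .
\]
\end{lemma}

\begin{proof}
\textit{Random paths in one part.} Consider the walk that stays put with probability $1/2$, and otherwise moves along a uniformly chosen game of the current object. Let $W$ be its transition matrix. The walk is reversible, its stationary probabilities $\pi_i$ differ by a factor of at most $16/\tau$, and its spectral gap is at least $\tau/16$. Until $D_1$ is chosen, all constants depend only on $\tau$. With $\theta=1-\tau/16$, nonnegative vectors satisfy
\begin{equation}\label{mix}
x^\top W^sy\le C(\theta^s|x|_2|y|_2+|x|_1|y|_1/t).
\end{equation}
By reversibility, independent walks from $i$ and $i'$ occupy the same object at the respective times $s$ and $s'$ with probability at most $CW^{s+s'}_{ii'}$.

Choose $\ell\le C\log t$ so that $W^s_{ij}/\pi_j\in[1/2,2]$ for $s\ge\ell$. Run the walk from $i_l$ for $2\ell$ steps, conditioned to end at $j_l$. Each half of this bridge, read from its outer end, has density at most $4$ with respect to an unconditioned walk. Erase loops to get a simple path $\Gamma_l$ from $i_l$ to $j_l$, viewed as a set of games. Let $\Gamma'_{l'}$ be an independent copy of $\Gamma_{l'}$ and put $I_{ll'}=|\Gamma_l\cap\Gamma'_{l'}|$.

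Apply \eqref{mix} to the vector that counts how often each object is an endpoint, and sum over $s,s'\le\ell$. This gives
\begin{equation}\label{meet}
k^{-2}\sum_{l,l'}P(I_{ll'}>0)\le C(q/k+\ell^2/t).
\end{equation}

Next run an unconditioned walk of $\ell$ steps from any object, independently of $\Gamma_l$. Let $V$ count the steps that start at an object of $\Gamma_l$, and let $U$ count those that use a game of $\Gamma_l$. If $V>r$, the walk meets the bridge at some time $s'\ge r$. Hence, for $r\le\ell$,
\[
P(V>r)\le C(\theta^r+\ell^2/t)\le C'e^{-cr}.
\]
A step from an object of $\Gamma_l$ uses a game of $\Gamma_l$ with probability at most $8/D_1$. Conditioning step by step gives $E\kappa^{8U}\exp(-8\kappa^8V/D_1)\le1$. Choose $D_1\ge4000$ with $8\kappa^8/D_1\le c/2$. The Cauchy-Schwarz inequality yields $E\kappa^{4U}\le(Ee^{cV/2})^{1/2}\le C$. Applying it again to the two halves of the second bridge gives $E\kappa^{2I_{ll'}}\le C$. Therefore $c_{ll'}=E\kappa^{I_{ll'}}-1$ is at most $CP(I_{ll'}>0)^{1/2}$. By \eqref{meet},
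\begin{equation}\label{cov}
\sum_{l,l'}c_{ll'}\le Ck^2(q/k+\ell^2/t)^{1/2}.
\end{equation}

\textit{Change of measure.} Assign $l=1,\ldots,k$ to distinct parts uniformly at random, and draw the paths $\Gamma_l$ independently in their parts. Let $P_1$ be the law of the outcomes when each game on $\Gamma_l$ is awarded to the object nearer to $i_l$ along the path, and all other games follow the model. Let $P_2$ award the games on the paths the opposite way. The scores under $P_1$ have the same law as the scores under $P_2$ plus $\mathbf w$.

Let $\Lambda$ be the density of $P_1$ or $P_2$ with respect to the model. Every result of a game has probability at least $1/\kappa$. Take two independent assignments. Then $E\Lambda^2\le E\prod(1+c^{(r)}_{ll'})$, where $c^{(r)}$ refers to part $r$ and the product runs over the triples $(r,l,l')$ such that the first assignment sends $l$ to $r$ and the second sends $l'$ to $r$. Any $n$ given triples all occur with probability at most $(2/K)^{2n}$. Expanding the product gives
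\[
E\Lambda^2\le\exp\Big\{4K^{-2}\sum_{r,l,l'}c^{(r)}_{ll'}\Big\}.
\]
Each of $P_1,P_2$ is within $\frac12(E\Lambda^2-1)^{1/2}$ of the model in total variation. The triangle inequality and \eqref{cov} finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lan}]
Split the design with $D=D_1$ and set aside $K=\lfloor d^{0.9}\rfloor$ parts. Call the games of $i$ outside these parts its main games, and let $S$ be the number of them that it wins.

Independent Bernoulli variables conditioned on their sum are stochastically increasing in that sum [Efron (1965)]. So the sets of main games won given $S=s$ and given $S=s+xk$ can be coupled to be nested. Both values are possible, except on an event for $S$ whose probability tends to zero. Use the same results for all other games. The two score vectors then satisfy
\[
\ba^{(s)}+x\bh_i=\ba^{(s+xk)}+x\sum_{l=1}^k(\be_{j_l}-\be_l),
\]
where $j_1,\ldots,j_k$ are the opponents in the games that differ. No object occurs more than $m+1$ times in the last sum.

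The parts set aside are independent of the coupling. Since $t\ge d/m$, the exponent in Lemma \ref{shift} is $O(d^{-0.15})$. Hence the last sum may be dropped at a cost $o(1)$ in total variation. Uniformly over functions with $|\psi|\le1$,
\[
E\psi(\ba+x\bh_i)=\sum_sP(S=s-xk)\,E\{\psi(\ba)\mid S=s\}+o(1).
\]
Let $v=\operatorname{Var}S=v_i-O(d^{0.9})$. By the local limit theorem for sums of independent Bernoulli variables,
\[
\frac{P(S=s-xk)}{P(S=s)}=\exp\Big\{\frac{xk(s-ES)}v-\frac{k^2}{2v}\Big\}+o(1)
\]
uniformly for $s-ES=O(\sqrt d)$. Let $\Lambda$ be the exponential in the statement of the lemma. By Hoeffding's lemma, both exponentials have bounded second moments. Moreover, $S-ES=a_i-Ea_i+O_p(d^{0.45})$. It follows that $E\psi(\ba+x\bh_i)=E\{\psi(\ba)\Lambda\}+o(1)$.

Finally, let $\psi$ be the sign of $P(\ba-x\bh_i)/P(\ba)-\Lambda$ where $P(\ba)>0$, and zero elsewhere. This gives the lemma.
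\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Condition on the pilot. The rounds are then independent. Since $B(x)=xB(1/x)$,
\[
\hat z_iN(\bb+\bh_i)\,B\Big(\frac{N(\bb)}{\hat z_iN(\bb+\bh_i)}\Big)=N(\bb)\,B\Big(\frac{\hat z_iN(\bb+\bh_i)}{N(\bb)}\Big)
\]
whenever both counts are positive. Multiply by $\hat v_{ig}\bu^{\bb+\bh_i}/f(\bu)$ and sum over such $\bb$. By \eqref{family} and $B(0)=0$, the result is $EX_{ig}=z_iEY_{ig}$. This holds for all merits and every value of the pilot, so Theorem \ref{correction}(b) proves fairness.

\medskip
(b) Fix a small $\eta>0$ and put $k=\lfloor\eta\sqrt D\rfloor$. Here $c$ and $C$ depend only on $m,\tau,M$, and $\|\cdot\|_2$ is the $L^2$ norm. We have $cD\le v_{ig},\hat v_{ig}\le CD$, and $cd\le GD\le Cd$ for large $d$.

\textit{One round.} Let $\tilde a_{ig}$ be the centered score of $i$ in round $g$. Put $\zeta=k\tilde a_{ig}/v_{ig}$ and $r^\pm=P(\ba\pm\bh_i)/P(\ba)$. Then $E\zeta^6\le C\eta^6$ and $k^2/v_{ig}\le C\eta^2$. Apply Lemma \ref{lan} to the round. The function $B$ is bounded and Lipschitz, and $B(e^y)=1+y/2+O(|y|^3)$. So we can fix $D$ large enough that
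\begin{equation}\label{round}
\|B(r^-)-B(r^+)-\zeta\|_2\le C\eta^3,\qquad \|B(r^+)-1\|_2\le C\eta .
\end{equation}
If $\hat z_i=z_i$, the arguments of $B$ in \eqref{XY} are exactly $r^-$ and $r^+$.

\textit{Proof of \eqref{tail}.} For every pilot, $\hat z_i/z_i\ge e^{-3kM}$. Also $B(yx)\ge\min(1,y)B(x)$. By \eqref{round}, the conditional mean of $Y_{ig}$ is therefore at least $cDe^{-3kM}$. Let $b$ be one third of this number, and let $\delta=\eta ke^{-kM}/\sqrt D$. All constants of the rule are now fixed.

By Hoeffding's inequality, $\bar Y_i\ge2b$ except with probability exponentially small in $G$. On this event $\chi(\bar Y_i)=1$ and $|T_i-z_i|\le|\bar X_i-z_i\bar Y_i|/(2b)$. Given the pilot, $\bar X_i-z_i\bar Y_i$ is an average of independent bounded variables with mean zero. Moreover, $z_i-z_j\ge ke^{-kM}(\beta_i-\beta_j)$. Hoeffding's inequality and the normal tail of $Z_i,Z_j$ bound the error of the plain ranking by the first term in \eqref{tail}. Theorem \ref{correction}(a) gives the second term.

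\textit{Proof of \eqref{efficient}.} Let $d\to\infty$; all limits below are uniform. Lemma \ref{lan} with $k=1$, applied to the pilot, shows that $\hat\beta_l-(\beta_l-\beta_1)\to0$ in probability for each $l$. Each of $\hat z_i$ and $\hat v_{ig}$ involves a bounded number of pilot estimates. Also $X_{ig}$ and $Y_{ig}$ are bounded Lipschitz functions of $(\log\hat z_i,\hat v_{ig})$. Thus \eqref{round} gives, for large $d$,
\[
X_{ig}-z_iY_{ig}=z_i(k\tilde a_{ig}+w_{ig}),\qquad \|w_{ig}\|_2\le CD\eta^3,\qquad\|Y_{ig}-v_{ig}\|_2\le CD\eta .
\]
By the identity in (a), the $w_{ig}$ have mean exactly zero given the pilot. They are conditionally independent over $g$, and hence uncorrelated. The pilot contains $o(d)$ games of $i$, so
\[
\Big\|k^{-1}\sum_gw_{ig}\Big\|_2\le C\eta^2\sqrt d,\qquad\Big\|\sum_gY_{ig}-v_i\Big\|_2\le C\eta d .
\]
With $\tilde a_i=\sum_g\tilde a_{ig}$, we have
\[
\frac1k\Big(\frac{T_i'}{z_i}-1\Big)=\frac{\tilde a_i+k^{-1}\sum_gw_{ig}}{\sum_gY_{ig}}+\frac{\delta Z_i}{kz_i\sqrt{2G}} .
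\]
The last term has standard deviation at most $C\eta/\sqrt d$. By Chebyshev's inequality, outside an event of probability $C\eta^{1/2}$ we have $|\tilde a_i|\le\eta^{-1/4}\sqrt d$, $|Z_i|\le\eta^{-1/4}$, $|k^{-1}\sum_gw_{ig}|\le\eta\sqrt d$ and $|\sum_gY_{ig}/v_i-1|\le\eta^{1/2}$. For large $d$ these bounds imply
\[
\big|k^{-1}\log(T_i'/z_i)-\tilde a_i/v_i\big|\le C\eta^{1/4}d^{-1/2}.
\]
The same holds for $j$, and $k^{-1}\log(z_i/z_j)=\beta_i-\beta_j$.

The two objects share at most $m$ games. By the Berry-Esseen theorem, $(\tilde a_i/v_i-\tilde a_j/v_j)/\sigma_{ij}$ is asymptotically standard normal. Since $\sigma_{ij}^2\ge8/d$, Theorem \ref{correction}(a) shows that the left side of \eqref{efficient} is at most $C\eta^{1/4}+o(1)$. Choose $\eta$ with $C\eta^{1/4}<\alpha/2$.

\medskip
(c) Take any sequence of designs, merits and pairs with $d\to\infty$. Passing to a subsequence, let $(\beta_i-\beta_j)/\sigma_{ij}\to\mu\in[0,\infty]$. The case $\mu=\infty$ is trivial. Otherwise obtain $\beta^0$ by replacing both $\beta_i$ and $\beta_j$ with $\bar\beta=(v_i\beta_i+v_j\beta_j)/(v_i+v_j)$.

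The log-likelihood ratio of $\beta$ to $\beta^0$ is a sum of at most $2d$ independent terms of size $O(d^{-1/2})$. Its variance is
\[
v_i(\beta_i-\bar\beta)^2+v_j(\beta_j-\bar\beta)^2+o(1)\to\mu^2 .
\]
So it converges to $N(-\mu^2/2,\mu^2)$ under $\beta^0$ and to $N(\mu^2/2,\mu^2)$ under $\beta$. A fair rule has $P(i\succ j)=1/2$ under $\beta^0$. The Neyman-Pearson lemma gives $\limsup P(i\succ j)\le\Phi(\mu)$ under $\beta$.
\end{proof}

\section*{Appendix C}
\begin{proof}[Proof of Theorem \ref{price}]
(a) Let $\bar R_{ij}(\ba)$ be the average of $R_{ij}$ over the outcomes with scores $\ba$. By fairness, the polynomial $\sum_{\ba}N(\ba)\bar R_{ij}(\ba)\bu^{\ba}$ vanishes when $u_i=u_j$. So $N\bar R_{ij}$ sums to zero on each line $\{\ba+r(\be_i-\be_j):r\in\mathbb Z\}$.

Let $\ba$ be the scores of the given outcome, and suppose that another outcome has scores $\ba+r(\be_i-\be_j)$ with $r\neq0$. Direct the games on which they differ as in the given outcome. This graph is balanced at every object except $i$ and $j$, so it contains a directed path between them. That contradicts the assumption. Hence the line has only one possible score vector, and $\bar R_{ij}(\ba)=0$.

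(b) For each outcome, the chosen rules form a skew-symmetric matrix $Q$ with entries in $[-1,1]$. By Grothendieck's inequality, a real matrix of inner products of vectors of length at most one has norm $\|\cdot\|$ less than $2$ [see Pisier (2012)]. Since $Q_{ij}$ is the inner product of row $i$ with $\be_j$, we get $\|Q\|\le2\sqrt t$. Lemma \ref{ball} gives $Q/(8\sqrt t)\in\mathcal P$. Alon (2002) obtained this order of magnitude for majorities that realize a tournament.

(c) Divide the objects into two halves $I$ and $I'$. Let $\epsilon_{ij}$, for $i\in I$ and $j\in I'$, be independent fair signs. Schedule one game between $i$ and $j$ if $\epsilon_{ij}=1$. With probability tending to one there are at least $t^2/10$ games. Moreover $L-EL$ has operator norm $o_p(t)$, so $d$ and $\lambda$ are both $t/4+o_p(t)$, and Condition E holds.

We use the dyadic argument of Fernandez de la Vega (1983). For a fixed order with preference matrix $R$, write the positions $0,\ldots,t-1$ in binary. There are $t^2/2^{l+1}$ pairs whose positions first differ in digit $l$. These pairs and their signs $R_{ij}$ are determined by the first $l$ digits of all positions, for which there are at most $2^{lt}$ choices. By Hoeffding's inequality, their contribution to $\sum\epsilon_{ij}R_{ij}$ exceeds $t^{3/2}(l2^{-l})^{1/2}$ with probability at most $e^{-lt}$. A union bound and convexity show that some design with the above properties has
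\[
\sum_{i\in I,\,j\in I'}\epsilon_{ij}R_{ij}\le t^{3/2}\sum_{l\ge1}(l2^{-l})^{1/2}\le5t^{3/2}\qquad\text{for all }R\in\mathcal P .
\]

Give merit $t^3$ to the objects of $I$ and merit $1$ to those of $I'$. With probability at least $1-1/t$, the objects of $I$ win every game. No other outcome has the same scores, and in this outcome only compared pairs are joined by a chain of wins. By (a), a fair rule then has $R_{ij}=0$ whenever $\epsilon_{ij}=-1$. So the average of $R_{ij}$ over the compared pairs is at most $50t^{-1/2}$. The average advantage is at most $50t^{-1/2}+1/t$, which proves the claim.
\end{proof}

\section*{References}
\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Abbe, E., Massouli\'e, L., Montanari, A., Sly, A. and Srivastava, N. (2018). Group synchronization on grids. \textit{Math. Stat. Learn.} 1.

Alon, N. (2002). Voting paradoxes and digraphs realizations. \textit{Adv. Appl. Math.} 29.

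Barker, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \textit{Aust. J. Phys.} 18.

Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. \textit{Ann. Probab.} 26.

Bolsinova, M., Maris, G., Hofman, A., van der Maas, H. and Brinkhuis, M. (2022). Urnings: a new method for tracking dynamically changing parameters in paired comparison systems. \textit{J. R. Stat. Soc. C} 71.

Bonhomme, S. and Dano, K. (2023). Functional differencing in networks. arXiv:2307.11484.

B\"uhlmann, H. and Huber, P. J. (1963). Pairwise comparison and ranking in tournaments. \textit{Ann. Math. Statist.} 34.

Conner, G. R. and Grant, C. P. (2000). An extension of Zermelo's model for ranking by paired comparisons. \textit{European J. Appl. Math.} 11.

Efron, B. (1965). Increasing properties of P\'olya frequency functions. \textit{Ann. Math. Statist.} 36.

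Fernandez de la Vega, W. (1983). On the maximum cardinality of a consistent set of arcs in a random tournament. \textit{J. Combin. Theory B} 35.

Ford, L. R. (1957). Solution of a ranking problem from binary comparisons. \textit{Amer. Math. Monthly} 64.

Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley-Terry-Luce model. \textit{Inf. Inference} 12.

Glickman, M. E. (2026). Regularization in paired comparison models via pseudo-games and phantom players. arXiv:2606.03805.

Han, R., Luo, Y. and Xu, Y. (2026). Bradley-Terry model under general comparison graphs. arXiv:2610.06237.

Lehmann, E. L. and Romano, J. P. (2005). \textit{Testing Statistical Hypotheses}, 3rd ed. Springer.

Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison-Singer problem. \textit{Ann. of Math.} 182.

Mease, D. (2003). A penalized maximum likelihood approach for the ranking of college football teams independent of victory margins. \textit{Amer. Statist.} 57.

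Pisier, G. (2012). Grothendieck's theorem, past and present. \textit{Bull. Amer. Math. Soc.} 49.

Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley-Terry model for paired comparisons. \textit{Ann. Statist.} 27.

Stein, C. (1986). \textit{Approximate Computation of Expectations}. Institute of Mathematical Statistics.

Wang, J., Shah, N. B. and Ravi, R. (2020). Stretching the effectiveness of MLE from accuracy to bias for pairwise comparisons. \textit{Proc. AISTATS}.

Yan, T. (2014). Ranking in the generalized Bradley-Terry models when the strong connection condition fails. arXiv:1411.1168.

\end{document}
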